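\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}

\newcommand{\al}{\alpha}
\newcommand{\bb}{\beta}
\newcommand{\g}{\gamma}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A short proof of the asymptotics of spectral covariance\\ for linear random fields with infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear random field on $\ZZ^2$ with symmetric $\al$-stable innovations and filter $w_{i,j}i^{-\bb_1}j^{-\bb_2}$, $i,j\ge1$. Here $\bb_1,\bb_2>1/\al$, and the weights tend to $1$ as $i,j\to\infty$ and have positive limits along rows and columns. Damarackas and Paulauskas gave the asymptotics of the spectral covariance $\rho(X_{0,0},X_{n,\pm m})$, $n,m\to\infty$, in two theorems listing fifteen sets of parameters. We give a short proof for all fifteen, correcting one misprinted constant. An elementary inequality with a free exponent bounds the summands by a product of one-dimensional weights, and dominated convergence then gives every limit, including the logarithmic ones.
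\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the two theorems of Damarackas and Paulauskas \cite{DP} on dependence in linear random fields with infinite variance.

Let $(Y_1,Y_2)$ be a symmetric $\al$-stable ($S\al S$) vector, $0<\al\le2$. Its characteristic function is $\exp\{-\int|t_1s_1+t_2s_2|^\al\,\Gamma({\rm d}s)\}$, where the spectral measure $\Gamma$ is a finite symmetric measure on the unit circle. The \emph{spectral covariance} of the vector is
\[
\rho(Y_1,Y_2)=\int s_1s_2\,\Gamma({\rm d}s).
\]
For $\al=2$ the measure is not unique, but the integral always equals half the covariance. The notion goes back to Paulauskas \cite{P76}. It was developed in \cite{P13,DP14}, and for fields also in \cite{DP17,D}.

Let $\varepsilon_{k,l}$ be independent, with characteristic function $\exp(-|t|^\al)$, and put
\begin{equation}\label{field}
X_{k,l}=\sum_{i,j\ge1}c_{i,j}\varepsilon_{k-i,l-j},\quad (k,l)\in\ZZ^2,\qquad
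c_{i,j}=w_{i,j}\,i^{-\bb_1}j^{-\bb_2},\quad \bb_1,\bb_2>1/\al,
\end{equation}
where the real weights $w_{i,j}$ satisfy condition (A) below. Write $\rho(n,m)=\rho(X_{0,0},X_{n,m})$. The order of decay of $\rho(n,m)$ as $n,m\to\infty$ was stated in \cite[Corollary 6]{P13}. Exact asymptotics are given in \cite{DP}, for six sets of parameters in the case of $\rho(n,m)$ and nine in the case of $\rho(n,-m)$. Seven of these sets are treated there, for $\al>1$, by separate arguments, and the others are left to analogy. The arguments split the double sum into as many as nine blocks, check integrability in polar coordinates, and obtain the logarithmic asymptotics from matching upper and lower estimates.

We prove all the cases without these steps. The summands are values of one kernel $V$, which satisfies $|V(x,y)|\le|x|^z|y|^{\al-z}$ for $z$ in an interval. Choosing $z$ according to the parameters always produces a majorant of the form $f(i)g(j)$. Each index can then be rescaled independently of the other, and this is done once, in Lemma \ref{lem}. In particular, the last six cases of \cite[Theorem 2]{DP} become a single case.

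Several ingredients come from earlier work. The inequality for $z=\al-1$ and $z=\al/2$, the use of integer parts and dominated convergence, and the scale $mn^{-\bb_1/\bb_2}$ all appear in \cite{DP}. Damarackas and Paulauskas also use linear and exponential changes of variable, like those in Lemma \ref{lem}, for single sums in \cite[proof of Proposition 3]{DP19}. No result of these papers is assumed below. Our comparison of proofs is with \cite{DP}; we have not had access to the proofs in \cite{DP17,D}.

Section 2 contains the properties of $V$ and the two theorems, which are proved in Sections 3 and 4.

\section{Asymptotics of spectral covariance $\rho(n,\pm m)$}

Summation indices run over $\NN=\{1,2,\dots\}$, so our $w_{i,j}$ is $w_{(i-1,j-1)}$ in \cite{DP}. Conditions (A1)--(A3) of that paper say that the following limits exist, for all $i,j\in\NN$:
\begin{equation}\tag{A}
w_{\infty,\infty}:=\lim_{i,j\to\infty}w_{i,j}=1,\qquad
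w_{i,\infty}:=\lim_{j\to\infty}w_{i,j}\in(0,\infty),\qquad
w_{\infty,j}:=\lim_{i\to\infty}w_{i,j}\in(0,\infty).
\end{equation}
Thus $w_{i,j}\to w_{k,l}$ whenever $(i,j)\to(k,l)\in(\NN\cup\{\infty\})^2$. The weights are bounded: the first limit controls all but finitely many rows and columns, and the other two control those.

Put $V(x,y)=xy(x^2+y^2)^{(\al-2)/2}$ and $V(0,0)=0$. An innovation entering a vector with coefficients $(x,y)\neq(0,0)$ contributes the mass $\frac12(x^2+y^2)^{\al/2}$ to $\Gamma$ at each of the points $\pm(x,y)/\sqrt{x^2+y^2}$. It therefore contributes $V(x,y)$ to $\rho$, and for $n,m\ge1$
\[
\rho(n,m)=\sum_{i,j}V(c_{i,j},c_{i+n,j+m}),\qquad
\rho(n,-m)=\sum_{i,j}V(c_{i+n,j},c_{i,j+m}).
\]
We write $x^{\langle a\rangle}=|x|^a\operatorname{sgn}x$ and
\[
\g=\max(\al-1,0),\qquad r_1=\g\bb_1,\qquad r_2=\g\bb_2 .
\]
Note that $\al-\g=\min(1,\al)$. For $\al>1$, comparing $r_\nu$ with $1$ means comparing $\bb_\nu$ with $1/(\al-1)$. For $\al\le1$ we have $r_1=r_2=0$.

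The function $V$ is symmetric, continuous and homogeneous of degree $\al$. We need two more properties. First, with $0^0=1$,
\begin{equation}\label{bound}
|V(x,y)|\le|x|^z|y|^{\al-z}\qquad\text{for every } z\in[\g,\al-\g].
\end{equation}
Indeed, $|x|^{1-z}|y|^{1-\al+z}\le(x^2+y^2)^{(2-\al)/2}$, because the exponents on the left are nonnegative and add up to $2-\al$. Second, if $\al>1$, then
\begin{equation}\label{edge}
\frac{V(x,\tau y)}{\tau}\to x_0^{\langle\al-1\rangle}y_0\qquad\text{as }(x,y,\tau)\to(x_0,y_0,0+).
\end{equation}
This follows from the definition of $V$ if $x_0\ne0$, and from \eqref{bound} with $z=\al-1$ if $x_0=0$.

Throughout, $n,m\to\infty$ means $\min(n,m)\to\infty$.

\begin{teo}\label{thm1}
Let the field \eqref{field} satisfy {\rm(A)}. In each of the following cases $\rho(n,m)/B\to K$ as $n,m\to\infty$.
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{ll|l|l}
&\text{parameters}&B&K\\ \hline
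1.&r_1>1,\ r_2>1&n^{-\bb_1}m^{-\bb_2}&\sum_{i,j}w_{i,j}^{\langle\al-1\rangle}i^{-r_1}j^{-r_2}\\
2.&r_1<1,\ r_2<1&n^{1-\al\bb_1}m^{1-\al\bb_2}&\int_0^\infty\!\int_0^\infty V\big(u^{-\bb_1}v^{-\bb_2},(1+u)^{-\bb_1}(1+v)^{-\bb_2}\big)\dd u\dd v\\
3.&r_1>1,\ r_2<1&n^{-\bb_1}m^{1-\al\bb_2}&\sum_iw_{i,\infty}^{\al-1}i^{-r_1}\int_0^\infty v^{-r_2}(1+v)^{-\bb_2}\dd v\\
4.&r_1=1,\ r_2<1&n^{-\bb_1}m^{1-\al\bb_2}\ln n&\int_0^\infty v^{-r_2}(1+v)^{-\bb_2}\dd v\\
5.&r_1=1,\ r_2>1&n^{-\bb_1}m^{-\bb_2}\ln n&\sum_jw_{\infty,j}^{\al-1}j^{-r_2}\\
6.&r_1=1,\ r_2=1&n^{-\bb_1}m^{-\bb_2}\ln n\,\ln m&1
\end{array}
\]
\end{teo}

\begin{teo}\label{thm2}
Let the field \eqref{field} satisfy {\rm(A)}. In each of the following cases $\rho(n,-m)/B\to K$ as $n,m\to\infty$.
{\small
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{ll|l|l}
&\text{parameters}&B&K\\ \hline
1.&r_1,r_2<1,\ \frac1{\bb_1}+\frac1{\bb_2}>\al&n^{1-\al\bb_1}m^{1-\al\bb_2}&\int_0^\infty\!\int_0^\infty V\big((1+u)^{-\bb_1}v^{-\bb_2},u^{-\bb_1}(1+v)^{-\bb_2}\big)\dd u\dd v\\
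2.&r_1>1,\ \bb_2<1&n^{-\bb_1}m^{1-\al\bb_2}&\sum_iw_{i,\infty}^{\al-1}i^{-r_1}\int_0^\infty v^{-\bb_2}(1+v)^{-r_2}\dd v\\
3.&r_1=1,\ \bb_2<1&n^{1-\al\bb_1}m^{1-\al\bb_2}\ln n&\int_0^\infty v^{-\bb_2}(1+v)^{-r_2}\dd v
\end{array}
\]}%
$4.$ If $\bb_1,\bb_2>1$ and $\frac1{\bb_1}+\frac1{\bb_2}<\al$, then $B$ and $K$ depend on the limit of $h=m^{-\bb_2}/n^{-\bb_1}$:
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{ll|l|l}
&\text{regime}&B&K\\ \hline
{\rm(a)}&h\to0,\ r_2>1&n^{-r_1}m^{-\bb_2}&\sum_{i,j}w_{i,\infty}w_{\infty,j}^{\al-1}i^{-\bb_1}j^{-r_2}\\
&h\to0,\ r_2=1&n^{-\bb_1/\bb_2}m^{1-\al\bb_2}\ln(mn^{-\bb_1/\bb_2})&\sum_iw_{i,\infty}i^{-\bb_1}\\
&h\to0,\ r_2<1&n^{-\bb_1/\bb_2}m^{1-\al\bb_2}&\sum_i\int_0^\infty V(v^{-\bb_2},w_{i,\infty}i^{-\bb_1})\dd v\\ \hline
{\rm(b)}&h\to\lambda\in(0,\infty)&n^{-\al\bb_1}&\sum_{i,j}V(w_{\infty,j}j^{-\bb_2},\lambda w_{i,\infty}i^{-\bb_1})\\ \hline
{\rm(c)}&h\to\infty,\ r_1>1&n^{-\bb_1}m^{-r_2}&\sum_{i,j}w_{i,\infty}^{\al-1}w_{\infty,j}i^{-r_1}j^{-\bb_2}\\
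&h\to\infty,\ r_1=1&n^{1-\al\bb_1}m^{-\bb_2/\bb_1}\ln(nm^{-\bb_2/\bb_1})&\sum_jw_{\infty,j}j^{-\bb_2}\\
&h\to\infty,\ r_1<1&n^{1-\al\bb_1}m^{-\bb_2/\bb_1}&\sum_j\int_0^\infty V(u^{-\bb_1},w_{\infty,j}j^{-\bb_2})\dd u
\end{array}
\]
\end{teo}

Theorem \ref{thm1} and items 1--3 of Theorem \ref{thm2} are numbered as in \cite{DP}. Item 4 contains cases 4--9 of \cite[Theorem 2]{DP}. Indeed, all six have $\bb_1,\bb_2>1$. The inequality $1/\bb_1+1/\bb_2<\al$ is assumed in case 6 and follows from $1/\bb_1\le\al-1$ in the other five. In regime (b), that paper divides by $hB$ or by $h^{\al-1}B$, which changes the limit to $K/\lambda$ or $\lambda^{1-\al}K$.

Case 6(b) of \cite[Theorem 2]{DP} is printed with $\lambda^2$ in place of $\lambda$ inside $V$. This is a misprint: for $\al\ge1$ the function $V$ is strictly increasing in each argument on $(0,\infty)^2$, so the printed constant differs from the one proved here unless $\lambda=1$. The assumption $w_{i,j}\ne0$ of \cite{DP} is not needed. As in that paper, Theorem \ref{thm2} leaves out certain boundary parameters, such as $r_1\ge1$, $\bb_2=1$.

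\section{Proof of Theorem \ref{thm1}}

It suffices to take limits along an arbitrary sequence of pairs $(n,m)$ tending to infinity; we suppress the index of the sequence. Constants $C$ do not depend on it, or on $i,j$.

We begin with the lemma used for both theorems. For $p\ge0$, define a normalization $L_p(N)$ and a measure $\mu_p$ on a set $E_p$ of pairs $(k,u)$, which will be the limits of $(i,i/N)$:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
&L_p(N)&E_p&\int f\dd\mu_p\\ \hline
p>1&1&\NN\times\{0\}&\sum_kf(k,0)k^{-p}\\
p=1&\ln N&\{(\infty,0)\}&f(\infty,0)\\
p<1&N^{1-p}&\{\infty\}\times(0,\infty)&\int_0^\infty f(\infty,u)u^{-p}\dd u
\end{array}
\]

\begin{lem}\label{lem}
Fix $p_\nu,q_\nu\ge0$ with $p_\nu+q_\nu>1$, $\nu=1,2$, and a measurable function $F$ on $E_{p_1}\times E_{p_2}$. Suppose that, along a sequence, real numbers $N_1,N_2$ tend to infinity and real arrays $R(i,j)$ satisfy
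\begin{itemize}
\item[\rm(i)] $|R(i,j)|\le C(1+i/N_1)^{-q_1}(1+j/N_2)^{-q_2}$ for all $i,j$;
\item[\rm(ii)] $R(i,j)\to F(k,u,l,v)$ whenever $i,j$ vary along the sequence so that
\[
(i,i/N_1)\to(k,u)\in E_{p_1},\qquad (j,j/N_2)\to(l,v)\in E_{p_2}.
\]
\end{itemize}
Then $F$ is integrable and
\begin{equation}\label{limit}
\frac1{L_{p_1}(N_1)L_{p_2}(N_2)}\sum_{i,j}i^{-p_1}j^{-p_2}R(i,j)\to\iint F\dd\mu_{p_1}\dd\mu_{p_2}.
\end{equation}
\end{lem}

\begin{proof}
Consider one index, omit $\nu$, and assume $N\ge2$. In $\sum_if(i)=\int_0^\infty f(\lceil x\rceil)\dd x$ substitute $x=T(t)$, $t>0$, with $T$ as below. Put $i=i(t)=\lceil T(t)\rceil$ and $D(t)=T'(t)\,i^{-p}/L_p(N)$. For fixed $t$ and $N\to\infty$ we have
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c|c}
&T(t)&D(t)&\lim(i,i/N)&\lim D(t)&G(t)\\ \hline
p>1&t&i^{-p}&(\lceil t\rceil,0)&\lceil t\rceil^{-p}&\lceil t\rceil^{-p}\\
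p=1&N^t-1&N^t/i&(\infty,0)\ \text{ if }t<1&1&2^{1+q(2-t)}\\
p<1&Nt&(i/N)^{-p}&(\infty,t)&t^{-p}&t^{-p}(1+t)^{-q}
\end{array}
\]
The function $G$ in the last column is integrable on $(0,\infty)$, since $p+q>1$, and
\begin{equation}\label{major}
D(t)(1+i/N)^{-q}\le G(t).
\end{equation}
In the first row this is clear, and in the third it follows from $i\ge Nt$. In the second, $i\ge\max(1,N^t-1)\ge N^t/2$ gives $D(t)\le2$ and $1+i/N\ge2^{t-2}$. If $p=1$ and $t>1$, then $i/N\to\infty$ and $q>0$, so the left side of \eqref{major} tends to $0$.

Making the substitution in both indices, we write the left side of \eqref{limit} as
\[
\int_0^\infty\!\!\int_0^\infty R\big(i(t_1),j(t_2)\big)D_1(t_1)D_2(t_2)\dd t_1\dd t_2 .
\]
By (i) and \eqref{major}, the integrand is dominated by $CG_1(t_1)G_2(t_2)$, and it tends to $0$ if $p_\nu=1$ and $t_\nu>1$ for some $\nu$. At almost every other point its limit is given by (ii) and the table. Dominated convergence yields \eqref{limit}.
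\end{proof}

To prove Theorem \ref{thm1}, take $(N_1,N_2)=(n,m)$, $p_\nu=r_\nu$, $q_\nu=(\al-\g)\bb_\nu$ and
\[
R(i,j)=i^{r_1}j^{r_2}n^{q_1}m^{q_2}\,V(c_{i,j},c_{i+n,j+m}).
\]
Then $p_\nu+q_\nu=\al\bb_\nu>1$, and (i) follows from \eqref{bound} with $z=\g$. The left side of \eqref{limit} is $\rho(n,m)/B$ with
\[
B=n^{-q_1}L_{r_1}(n)\;m^{-q_2}L_{r_2}(m).
\]
This is the $B$ of the theorem, because $N^{-q_\nu}L_{r_\nu}(N)$ equals $N^{-\bb_\nu}$, $N^{-\bb_\nu}\ln N$ or $N^{1-\al\bb_\nu}$ according as $r_\nu>1$, $r_\nu=1$ or $r_\nu<1$. It remains to find the limit in (ii).

\subsection{The case $r_1<1,\ r_2<1$}

Here $k=l=\infty$ and $u,v>0$. By homogeneity, continuity and (A),
\begin{align*}
R(i,j)&=(i/n)^{r_1}(j/m)^{r_2}\,V\big(n^{\bb_1}m^{\bb_2}c_{i,j},\ n^{\bb_1}m^{\bb_2}c_{i+n,j+m}\big)\\
&\to u^{r_1}v^{r_2}\,V\big(u^{-\bb_1}v^{-\bb_2},(1+u)^{-\bb_1}(1+v)^{-\bb_2}\big).
\end{align*}
Lemma \ref{lem} gives item 2.

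\subsection{The case $\max(r_1,r_2)\ge1$}

Now $\al>1$ and $uv=0$, so $\tau:=\big(\frac i{i+n}\big)^{\bb_1}\big(\frac j{j+m}\big)^{\bb_2}\to0$. By homogeneity and \eqref{edge},
\[
R(i,j)=\Big(1+\frac in\Big)^{-\bb_1}\Big(1+\frac jm\Big)^{-\bb_2}\,\frac{V(w_{i,j},\tau w_{i+n,j+m})}{\tau}
\to w_{k,l}^{\langle\al-1\rangle}(1+u)^{-\bb_1}(1+v)^{-\bb_2}.
\]
The integral of this function with respect to $\mu_{r_1}\otimes\mu_{r_2}$ is the constant $K$ in each of items 1 and 3--6. Theorem \ref{thm1} is proved. \qed

\section{Proof of Theorem \ref{thm2}}

For items 1--3 we apply Lemma \ref{lem} with $(N_1,N_2)=(n,m)$,
\[
p_1=\bb_1(\al-z),\qquad q_1=\bb_1z,\qquad p_2=\bb_2z,\qquad q_2=\bb_2(\al-z),
\]
\[
R(i,j)=i^{p_1}j^{p_2}n^{q_1}m^{q_2}\,V(c_{i+n,j},c_{i,j+m}),
\]
where $z\in[\g,\al-\g]$ is still to be chosen. Again $p_\nu+q_\nu=\al\bb_\nu>1$, and \eqref{bound} gives (i). The left side of \eqref{limit} is $\rho(n,-m)/B$ with $B=n^{-q_1}L_{p_1}(n)\,m^{-q_2}L_{p_2}(m)$.

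\subsection{The case $r_1<1,\ r_2<1,\ \frac1{\bb_1}+\frac1{\bb_2}>\al$}

The interval $(\al-1/\bb_1,\,1/\bb_2)$ is nonempty, and it meets $[\g,\al-\g]$ because both $1/\bb_\nu$ exceed $\g$. Choose $z$ in the intersection. Then $p_1,p_2<1$, so $B=n^{1-\al\bb_1}m^{1-\al\bb_2}$, and in (ii) we have $k=l=\infty$ and $u,v>0$. Hence
\begin{align*}
R(i,j)&=(i/n)^{p_1}(j/m)^{p_2}\,V\big(n^{\bb_1}m^{\bb_2}c_{i+n,j},\ n^{\bb_1}m^{\bb_2}c_{i,j+m}\big)\\
&\to u^{p_1}v^{p_2}\,V\big((1+u)^{-\bb_1}v^{-\bb_2},u^{-\bb_1}(1+v)^{-\bb_2}\big),
\end{align*}
and Lemma \ref{lem} gives item 1.

\subsection{The case $r_1\ge1,\ \bb_2<1$}

Here $\al>1$, and we choose $z=1$. Then $p_1=r_1\ge1$ and $p_2=\bb_2<1$, so $B=n^{-\bb_1}L_{r_1}(n)\,m^{1-\al\bb_2}$. In (ii) we have $u=0$, $l=\infty$ and $v>0$. Thus $\tau:=\big(\frac i{i+n}\big)^{\bb_1}\big(\frac{j+m}j\big)^{\bb_2}\to0$, and by \eqref{edge}
\[
R(i,j)=\Big(1+\frac in\Big)^{-\bb_1}\Big(1+\frac jm\Big)^{-r_2}\,\frac{V(w_{i,j+m},\tau w_{i+n,j})}{\tau}
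\to w_{k,\infty}^{\al-1}(1+v)^{-r_2}.
\]
Lemma \ref{lem} gives items 2 and 3; note that $-\bb_1=1-\al\bb_1$ when $r_1=1$.

\subsection{The case $\bb_1>1,\ \bb_2>1,\ \frac1{\bb_1}+\frac1{\bb_2}<\al$}

This time the interval $(1/\bb_2,\,\al-1/\bb_1)$ is nonempty. It meets $[\g,\al-\g]$ because both $1/\bb_\nu$ are less than $\min(1,\al)=\al-\g$. Choose $z$ in the intersection, so that
\begin{equation}\label{choice}
\bb_1(\al-z)>1,\qquad \bb_2z>1.
\end{equation}
By homogeneity $n^{\al\bb_1}\rho(n,-m)=\sum_{i,j}W_{i,j}$, where
\[
W_{i,j}=V(xj^{-\bb_2},hyi^{-\bb_1}),\qquad
x=w_{i+n,j}\Big(1+\frac in\Big)^{-\bb_1},\qquad
y=w_{i,j+m}\Big(1+\frac jm\Big)^{-\bb_2}.
\]
Put $M=h^{-1/\bb_2}=mn^{-\bb_1/\bb_2}$. Since $x$ and $y$ are bounded, \eqref{bound} gives
\begin{equation}\label{W}
|W_{i,j}|\le Ch^\al\,i^{-\bb_1(\al-\zeta)}(j/M)^{-\bb_2\zeta}\qquad\text{for }\zeta=\g\text{ and }\zeta=z.
\end{equation}

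$\bullet$ Let $h\to\lambda\in(0,\infty)$. For fixed $i,j$ we have $x\to w_{\infty,j}$ and $y\to w_{i,\infty}$. By \eqref{choice}, the bound \eqref{W} with $\zeta=z$ provides a summable majorant. Dominated convergence proves (b).

\medskip
$\bullet$ Let $h\to0$, that is, $M\to\infty$. We apply Lemma \ref{lem} with $(N_1,N_2)=(n,M)$,
\[
p_1=\bb_1(\al-z),\quad q_1=0,\quad p_2=r_2,\quad q_2=\bb_2(z-\g),\qquad
R(i,j)=h^{-\al}\,i^{p_1}(j/M)^{r_2}\,W_{i,j}.
\]
The conditions $p_\nu+q_\nu>1$ are \eqref{choice}. The two bounds \eqref{W} give $|R(i,j)|\le C$ and $|R(i,j)|\le C(j/M)^{-q_2}$, which together imply (i). The left side of \eqref{limit} is $\rho(n,-m)/B$ with
\[
B=m^{-\al\bb_2}M^{r_2}L_{r_2}(M),
\]
and this is the normalization in all three rows of (a).

In (ii) we have $i=k$ eventually, because $p_1>1$, and $j/m=(j/M)n^{-\bb_1/\bb_2}\to0$. Hence $x\to w_{\infty,l}$ and $y\to w_{k,\infty}$. Put $\tau=hj^{\bb_2}=(j/M)^{\bb_2}$, so that $\tau\to v^{\bb_2}$. Then
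\[
R(i,j)=i^{p_1}\tau^{\g-\al}\,V(x,\tau yi^{-\bb_1})\to
\begin{cases}
k^{p_1}v^{r_2}\,V(v^{-\bb_2},w_{k,\infty}k^{-\bb_1}),&r_2<1,\\[2pt]
k^{p_1}w_{\infty,l}^{\al-1}\,w_{k,\infty}k^{-\bb_1},&r_2\ge1.
\end{cases}
\]
In the first line $l=\infty$ and $v>0$, and we used continuity and homogeneity. In the second $v=0$ and $\al-\g=1$, and we used \eqref{edge}. Integration with respect to $\mu_{p_1}\otimes\mu_{r_2}$ gives the three constants in (a).

\medskip
$\bullet$ Let $h\to\infty$. Since $V$ is symmetric, transposing the filter and interchanging $n$ and $m$ does not change $\rho(n,-m)$. This operation preserves (A) and the assumptions of item 4, interchanges $\bb_1$ and $\bb_2$, and replaces $h$ by $1/h$. Thus (c) follows from (a), and Theorem \ref{thm2} is proved. \qed

\end{document}
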